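# Response Time Aggregation for Workflows that Reuse Independent FIFO Services: A Tight Logarithmic Bound on Underestimation by the Additive Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The response time of a sequential service composition is usually estimated by adding the monitored response times of its calls. For time-varying services this is known to fail when the services depend on each other. We ask how far the sum can fall short when they are independent. We assume stationary first-in first-out (FIFO) services with finite means, and a workflow that makes $K$ calls to $n$ services in a fixed order. We obtain three results. First, for independent services the mean response time is at most $O(\min\{n,\log 2K\})$ times the sum of the means. Second, we construct independent periodic services and a workflow that reach this order on every execution. The worst-case factor is therefore unbounded, and for the $\tau$-quantile it is $\Theta(\min\{n,\log 2K\}+1/(1-\tau))$. Third, without independence and for $K\ge n$, the worst-case factor for the mean lies between $n$ and $2n$.

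Keywords: QoS, SLA, Service Composition, Time-Varying Response Times, FIFO, Soft Contracts, Maximal Inequalities.

## 1. Introduction

The provider of a composite service has to promise a response time before the workflow runs, usually with only monitoring data of the elementary services to go on. The standard composition rules add response times in a sequence and multiply by $k$ in a loop of $k$ iterations. Hard rules apply this arithmetic to single numbers [5]. Soft rules apply it to independent draws from the monitored distributions [10, 14, 16].

Geebelen et al. [8] take into account *when* each service is invoked. In their Petri net execution time system, service $i$ has a response time $d_i(t)$ that depends on the invocation time $t$, and a call starts when its predecessor ends. A workflow that calls the services $w_1,\dots,w_K$ then has response time $D$ and additive estimate $S$, where

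$$s_0=0,\quad s_j=s_{j-1}+d_{w_j}(s_{j-1}),\quad D=s_K,\quad S=\sum_{j=1}^K E\,d_{w_j}(0). \tag{1}$$

They show that soft rules distort quantiles when services are dependent, for instance because they close during the same weekends. This leaves a question about the case for which the soft rules were designed. *If the services are mutually independent, is $S$ safe, at least up to a constant factor?*

When every service is called once, $ED=S$. But workflows return to services they have used before, and the time of a later call then depends on the behavior of the service being called. We show that the answer is no, and we determine the order of the worst case. For at most $n$ independent stationary FIFO services and at most $K$ calls in a fixed order,

$$\sup\frac{ED}{S}=\Theta(L),\qquad \sup\frac{q_\tau(D)}{S}=\Theta\Big(L+\frac1{1-\tau}\Big),\qquad L=\min\{n,\log_2 2K\}. \tag{2}$$

Here $q_\tau$ is the $\tau$-quantile, $0<\tau<1$, and the implied constants are absolute. The result has the following features:

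- The upper bound needs only finite means. It makes no assumption on tails, or on how a service is correlated with its own past.
- The lower bound holds on every execution. It uses fixed periodic calendars with independent random phases.
- It quantifies what independence is worth. With dependent services, $K$ calls can take $K$ times longer on average than estimated.

Section 2 discusses scope and earlier work, Section 3 gives an example, and Section 4 sets up the model. Section 5 proves the upper bounds and Section 6 gives the matching construction. Section 7 derives (2) and evaluates small examples. Section 8 concludes.

## 2. Applicability & Related Work

Our results apply when a later request never finishes before an earlier one. Examples are a desk that needs a fixed number of working hours, a mail pickup, a periodic batch job, and the virtual waiting time of a FIFO queue. As in [8], the workflow does not itself change the response time functions. Three lines of research are related.

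Firstly, there is QoS aggregation. The rules of Cardoso [5], Hwang et al. [10], Rosario et al. [14] and Zheng et al. [16] combine values or distributions without tracking invocation times. Geebelen et al. [8] track them by simulation, but give no bound on the discrepancy. Blanchet et al. [2] bound the quantiles of a sum over all couplings of given marginals, and Meilijson [12] maximizes last passage times over all couplings. Every coupling of the monitored distributions gives a sum with mean $S$, so such bounds do not capture the effect studied here.

Secondly, network calculus studies how delay grows with path length. Fidler [6] obtains linear bounds for independent servers. Burchard et al. [3] prove $\Theta(H\log H)$ growth over $H$ nodes for exponentially bounded traffic when independence is dropped. In both, each node is visited once. Our logarithm appears under full independence and comes from revisits. Ganguly et al. [7] obtain logarithmic corrections in last passage percolation by collecting gains at many scales, an idea our construction shares. Their environments have independent weights or form a branching random walk, whereas ours are arbitrary stationary processes that are read repeatedly.

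Thirdly, there is work on compositions of monotone maps. Calegari and Walker [4] maximize the rotation number of a positive word in circle homeomorphisms, given the rotation numbers of the letters and with no independence constraint. The case $n=1$ of our Theorem 3 corresponds, after a change of time scale, to a slightly weaker form of the inequality $Pr(|X-Y|\le k)\le(2k-1)Pr(|X-Y|\le1)$ for i.i.d. variables, due to Alon and Yuster [1].

We use classical covering and stopping arguments [15] and an inequality of Hoffmann-Jørgensen [9]. Obtaining a logarithm from independent shifts and a union bound is familiar from packet routing [11]. Aligning many phases with one shift is a standard device for lacunary sequences. To our knowledge, neither side of (2) was known.

## 3. Motivation

### 3.1. Single Invocation

Suppose the services are independent and stationary, and each is called at most once. The first $j-1$ calls are then independent of $d_{w_j}$. By stationarity, the duration of call $j$ has the monitored distribution and is independent of the earlier durations. The soft rule is exact.

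### 3.2. Repeated Invocation

Consider an approval desk that answers immediately on weekdays and is closed during the weekend. Its monitored mean response time is $2/7$ of a day. Consider also a laboratory that always takes five days. Being constant, it is independent of the desk.

Let a loop alternate between the two. After at most three rounds, the workflow reaches the desk during a weekend. It leaves at the start of Monday and returns at the start of Saturday. From then on, every visit to the desk takes two days, seven times the monitored mean.

The loop has locked on to the calendar. Seen from a larger time scale, it is itself a service with an almost constant response time, so it can take the place of the laboratory in a larger loop. The question is how far such gains can accumulate.

## 4. QoS Model

### 4.1. Elementary Services

Service $i$ is a random function $d_i:\mathbb R\to[0,\infty)$, with completion time $\varphi_i(t)=t+d_i(t)$. We assume throughout:

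- **FIFO:** each $\varphi_i$ is nondecreasing and right-continuous.
- **Stationarity:** the joint law of $(d_1,\dots,d_n)$ is invariant under time shifts, and $\mu_i=E\,d_i(0)<\infty$.

The services are *independent* if the random functions $d_1,\dots,d_n$ are mutually independent.

Without FIFO no bound is possible. Up to a uniform random phase, let $d(t)=1/\eta$ when $t\bmod1<\eta$, and let $d(t)$ be the time to the next integer otherwise. The mean is below $3/2$, yet two consecutive calls always take at least $1/\eta$.

We will need the length of the longest request that could be in progress at time $t$:

$$M_i(t)=\sup\{d_i(s): s\le t<\varphi_i(s)\},\qquad \sup\emptyset=0.$$

By right-continuity, it suffices to consider rational $s$ and $s=t$. Hence $M_i$ is a measurable stationary process that depends on $d_i$ only.

**Lemma 1.** *$E\,M_i(0)\le2\mu_i$.*

**Proof 1.** Drop the index and put $G(y)=Pr(d(0)>y)$. Fix $y>0$, and let $\psi(z)$ be the probability that $d$ exceeds $y$ somewhere in $[-z,0]$.

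If $M(0)>y$, some $s\le0$ has $d(s)>y$ and $\varphi(s)>0$. Either $s\ge-y$, or FIFO gives $d(-y)>y$. Hence $Pr(M(0)>y)\le\psi(y)$.

We have $\psi(0)=G(y)$, and FIFO gives $\psi(\eta)\le G(y-\eta)$. By stationarity, $\psi(z+\eta)-\psi(z)$ is the probability that $d$ exceeds $y$ in $[-\eta,0)$ but nowhere in $[0,z]$. This is nonincreasing in $z$. Taking $\eta=y/\nu$ for an integer $\nu\ge2$, we get

$$\psi(y)\le G(y)+\nu\big(G(y-y/\nu)-G(y)\big).$$

Integration over $y$ yields $EM(0)\le\mu+\nu\mu/(\nu-1)$. Let $\nu\to\infty$. ∎

### 4.2. Composite Services

A workflow is a fixed word $w_1\dots w_K$, executed as in (1). If it calls service $i$ exactly $k_i$ times, then $S=\sum_ik_i\mu_i$, which we assume positive. The definition of $M_i$ gives

$$M_{w_j}(t)\ge s_j-s_{j-1}\qquad\text{for }s_{j-1}\le t<s_j. \tag{3}$$

Our upper bounds extend to other workflow constructs. By FIFO, a workflow with parallel branches ends no later than any serialization that respects its precedence constraints. The bounds therefore hold with $S$ summed over all calls. If choices and loop counts are random but independent of the services, with at most $K$ calls in total, we can condition on them. The bounds on the mean then hold with $S$ replaced by its expectation.

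### 4.3. Averaging over Time Windows

**Lemma 2.** *Let $V\ge0$ be a measurable stationary process with finite mean. Then*

$$\int_0^\infty Pr\Big(\int_0^xV\,dt>x^2\Big)dx\le13\,EV(0). \tag{4}$$

*If $V>0$, then also*

$$\int_0^\infty Pr\Big(\int_0^x\frac{dt}{V}\le1\Big)dx\le EV(0). \tag{5}$$

**Proof 2.** In either case, let $R$ be the set of pairs $0\le s<t\le T$ for which the window $[s,t]$ satisfies the condition, and let $p(x)$ be the probability in question. By stationarity, $E|R|=\int_0^T(T-x)p(x)\,dx$.

For (4), Vitali's covering lemma gives disjoint windows $J_1,J_2,\dots$ from $R$ such that every window of $R$ lies in the fivefold enlargement of one of them. Thus $|R|\le\frac{25}2\sum_m|J_m|^2\le13\int_0^TV$.

For (5), the integral of $1/V$ over any horizontal or vertical section of $R$ is at most 1. Thus

$$|R|\le\iint_R\frac12\Big(\frac{V(s)}{V(t)}+\frac{V(t)}{V(s)}\Big)ds\,dt\le\int_0^TV.$$

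Take expectations, divide by $T$ and let $T\to\infty$. ∎

## 5. Upper Bounds for Composite Services

### 5.1. Arbitrary Dependence

**Theorem 3.** *For jointly stationary FIFO services,*

$$ED\le2\Big(\sum_i\sqrt{k_i\mu_i}\Big)^2\le2nS.$$

*For all $n,k\ge1$, there are $n$ such services and a workflow of $kn$ calls with $ED=(2-1/k)\,nS$.*

**Proof 3.** Services with $k_i\mu_i=0$ can be ignored. Choose $\theta_i>0$ with $\sum_ik_i\theta_i=1$, and put $V=\eta+\sum_iM_i/\theta_i$ with $\eta>0$. By (3), the integral of $1/V$ over a call to service $i$ is at most $\theta_i$. Hence $\int_0^Ddt/V\le1$. Now (5) and Lemma 1 give

$$ED\le\eta+2\sum_i\mu_i/\theta_i.$$

Let $\eta\to0$ and take $\theta_i$ proportional to $\sqrt{\mu_i/k_i}$. The second inequality is Cauchy–Schwarz.

For the example, let service $i$ be closed during the intervals $[i-1,i)+n\mathbb Z$, all shifted by one common uniform phase. A request made during a closure completes at the end of that closure, and other requests complete immediately. Then $\mu_i=1/(2n)$. Repeat the sequence $1,\dots,n$ for $k$ rounds. Each round ends at the next shifted multiple of $n$, so $ED=(k-\frac12)n$, while $S=k/2$. ∎

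### 5.2. Independent Services with Small Contributions

For the rest of Section 5 the services are independent. Fix a deadline $x>0$ and define

$$c_i=\Big(k_i\int_0^xM_i(t)\,dt\Big)^{1/2},\qquad H=\sum_ic_i\,\mathbf 1\{c_i>\kappa S\},\qquad\kappa=2^{17}.$$

By (3) and Cauchy–Schwarz, the workflow spends at most $c_i$ time units of $[0,x)$ in service $i$. So $H$ bounds the time spent in services that can contribute much on their own. Lemma 1 gives

$$\sum_iEc_i^2\le2Sx. \tag{6}$$

The main step concerns the other services. We draw the execution as a curve in a plane whose axes are calls and time. If the execution is slow, many services must look unusually slow near a typical point of the curve. At a fixed point this is exponentially unlikely, and the curve has effectively only $O(K^2)$ points to choose from.

**Lemma 4.** *For independent stationary FIFO services,*

$$Pr(D\ge x,\ H\le x/4)\le32K^2\exp\Big(-\frac{x}{8\kappa S}\Big).$$

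**Proof 4.** Call the event $\mathcal E$ and put $\varepsilon=\kappa S/x$. We may assume $\varepsilon<1$ and $Pr(\mathcal E)>0$. Write $E'$ for expectation conditional on $\mathcal E$.

*Step 1: the call axis.* On $\mathcal E$, the intervals $\Delta_j=[s_{j-1},s_j)\cap[0,x)$ partition $[0,x)$. Let $\ell_j=|\Delta_j|$ and

$$\pi_j=E'\ell_j+x/K.$$

These are deterministic numbers with sum $2x$. Partition $[0,2x)$ into consecutive intervals $I_j$ of lengths $\pi_j$. On $\mathcal E$, let $r:[0,x)\to[0,2x)$ be the increasing function that maps each nonempty $\Delta_j$ affinely onto $I_j$.

For $F\ge0$ we have $\int_0^xF(r(t))\,dt=\sum_j(\ell_j/\pi_j)\int_{I_j}F$. Consequently,

$$E'\int_0^xF(r(t))\,dt\le\int_0^{2x}F\qquad\text{for deterministic }F\ge0, \tag{7}$$

$$\int_0^xF(r(t))\,dt\le K\int_0^{2x}F\qquad\text{for every }F\ge0. \tag{8}$$

*Step 2: visible services.* Let $\alpha_i(\rho)=1/\pi_j$ if $\rho\in I_j$ and $w_j=i$, and let $\alpha_i(\rho)=0$ otherwise. Then $\int\alpha_i=k_i$. Put

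$$f_i(\rho,t)=\alpha_i(\rho)M_i(t),\qquad\gamma=\varepsilon^2/256.$$

Call service $i$ *visible* from a point if that point lies in an open axis-parallel square $Q$ of side less than $9x$ with $\int_Qf_i>\gamma|Q|$. This event depends on $d_i$ only. Let $N(\rho,t)$ be the number of services visible from $(\rho,t)$. Its unconditional mean $m(\rho)=EN(\rho,t)$ does not depend on $t$, by stationarity.

The Hardy–Littlewood maximal inequality states that, for integrable $f\ge0$ on $\mathbb R^2$, the union of all open axis-parallel squares with $\int_Qf>\gamma|Q|$ has area at most $9\gamma^{-1}\int f$. Apply it to $f_i$ restricted to $\mathbb R\times[-9x,T+9x]$. By Lemma 1, the part of $\mathbb R\times[0,T]$ from which $i$ is visible has expected area at most $18k_i\mu_i(T+18x)/\gamma$. Sum over $i$, divide by $T$ and let $T\to\infty$:

$$\int m(\rho)\,d\rho\le\frac{18S}{\gamma}=\frac{4608\,x}{\kappa\varepsilon}\le\frac{x}{16\varepsilon}. \tag{9}$$

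Moreover, $N(\rho,t)$ is a sum of independent indicators and $e-1<2$. So at every fixed point,

$$E\exp\big(N(\rho,t)-2m(\rho)\big)\le1. \tag{10}$$

*Step 3: good cells.* Work on $\mathcal E$. Choose $h$ with $8K\le2^h<16K$, and consider the half-open dyadic subintervals of $[0,x)$ of levels $0,\dots,h$. Those of level $h$ are called *cells*. An interval $J$ is *stretched* if $r(J)$ has diameter greater than $16|J|$. We discard three kinds of cells:

- Cells not contained in a single $\Delta_j$. There are at most $K$ of them, with total length at most $x/8$.
- Cells contained in a stretched interval. The maximal stretched intervals are disjoint and $r$ is increasing, so the diameters of their images sum to at most $2x$. Their total length is at most $x/8$.
- Cells inside a call to a service with $c_i>\kappa S$. Their total length is at most $H\le x/4$.

Let $A_i$ be the union of the remaining cells that lie in calls to service $i$. Then

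$$\sum_i|A_i|\ge x/2,\qquad|A_i|\le\kappa S=\varepsilon x. \tag{11}$$

*Step 4: many services are visible from the curve.* Fix $i$ and select the maximal dyadic intervals $J$ with $|A_i\cap J|>\varepsilon|J|$. They cover $A_i$, since $\varepsilon<1$. By (11), none of them is $[0,x)$. Comparison with the parent interval therefore gives $|A_i\cap J|\le2\varepsilon|J|$, so the selected intervals have total length at least $|A_i|/(2\varepsilon)$.

Let $J$ be selected. If $w_j=i$, then (3) shows that on $\Delta_j$ we have $dt/M_i(t)\le dt/\ell_j=dr/\pi_j$. By Cauchy–Schwarz,

$$\varepsilon^2|J|^2<|A_i\cap J|^2\le\int_JM_i\,dt\int_{A_i\cap J}\frac{dt}{M_i}\le\iint_{r(J)\times J}f_i.$$

The interval $J$ contains a cell that was not discarded, so it is not stretched. Thus $r(J)\times J$ lies in a closed square of side $16|J|\le8x$, on which the average of $f_i$ exceeds $\gamma$. Enlarging the square slightly, we see that $i$ is visible from every point of $r(J)\times J$.

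Write $\underline t$ for the left endpoint of the cell containing $t$. If $t\in J$, then $\underline t\in J$. Summing over $i$ and using (11),

$$\int_0^xN(r(t),\underline t)\,dt\ge\frac{x}{4\varepsilon}. \tag{12}$$

*Step 5: comparison.* Put $Z(t)=N(r(t),\underline t)-2m(r(t))$. By (7), (9) and (12),

$$E'\,\frac1x\int_0^xZ(t)\,dt\ge\frac1{4\varepsilon}-\frac2{16\varepsilon}=\frac1{8\varepsilon}.$$

On the other hand, apply (8) once for each cell, with left endpoint $t_c$. On $\mathcal E$ this gives

$$\frac1x\int_0^xe^{Z(t)}dt\le\frac Kx\sum_c\int_0^{2x}\exp\big(N(\rho,t_c)-2m(\rho)\big)\,d\rho.$$

By (10), the right side has unconditional expectation at most $2K2^h\le32K^2$. Jensen's inequality now yields $e^{1/(8\varepsilon)}\le32K^2/Pr(\mathcal E)$, which is the claim. ∎

### 5.3. Mean and Quantile Bounds

**Theorem 5.** *There is an absolute constant $C$ such that every fixed sequence of $K$ calls to $n$ independent stationary FIFO services satisfies*

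$$ED\le C\,L\,S,\qquad q_\tau(D)\le C\Big(L+\frac1{1-\tau}\Big)S,$$

*where $L=\min\{n,\log_22K\}$ and $0<\tau<1$.*

**Proof 5.** Recall that $c_i$ and $H$ depend on $x$. Let $p(x)=Pr(D\ge x,\ H\le x/4)$, so that

$$Pr(D\ge x)\le p(x)+Pr(H>x/4).$$

If $D\ge x$, then $x\le\sum_ic_i\le n\kappa S+H$. Hence $p(x)=0$ for $x>2n\kappa S$. Put

$$x_0=\min\{2n\kappa S,\ 8\kappa S\ln(32K^2)\}=O(LS).$$

Together with Lemma 4, we obtain

$$p(x)\le\exp\big(-(x-x_0)/(8\kappa S)\big)\qquad\text{for }x>x_0. \tag{13}$$

By (6) and independence, $EH\le2x/\kappa$ and $\operatorname{Var}H\le2Sx$. Since $\frac1{12}-\frac2\kappa\ge\frac1{13}$, Chebyshev's inequality gives

$$Pr(H>x/12)\le338\,S/x. \tag{14}$$

For $x\ge2x_0$, (13) and (14) imply $Pr(D\ge x)\le(16\kappa+338)S/x$. This proves the quantile bound.

For the mean we sharpen (14) by the argument of Hoffmann-Jørgensen [9]. Suppose $H>x/4$ and every summand of $H$ is at most $x/12$. The first partial sum above $x/12$ is then at most $x/6$, so the later summands add up to more than $x/12$. Condition on the index of that partial sum and use independence:

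$$Pr(H>x/4)\le\sum_iPr(c_i>x/12)+Pr(H>x/12)^2.$$

Integrate over $x$. By (4) with $V=144k_iM_i$, the sum contributes at most $13\cdot288\,S$. By (14), the last term contributes at most $676\,S$. Finally, (13) gives $\int p(x)\,dx\le x_0+8\kappa S$. ∎

## 6. A Matching Construction

Call a workflow a *clock* if it lasts at least one time unit for every starting time and every outcome of its services. Its *cost* is its additive estimate $S$. We want clocks of small cost with few calls.

The plan is to use many services that are each rarely slow, and to reach each of them exactly when it is slow. The workflow cannot observe their random phases, but it does not have to. By FIFO, we may in the analysis move any call to an earlier time of our choice, because this can only make the workflow end earlier.

Giving every service its own time scales would cost too many calls. We therefore let services share time scales along the branches of a binary tree.

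**Theorem 6.** *For every integer $g\ge0$ there is a clock of cost at most $4^{-g}$ that makes at most $2^{262\cdot4^g}$ calls to at most $22\cdot4^g$ services. Each service is a fixed bounded periodic FIFO function with an independent uniform phase. In particular, $D\ge4^gS$ on every execution.*

**Proof 6.** For $g=0$, take one call to the service $d\equiv1$. Let $g\ge1$, and call the clock for $g-1$ the *old clock*. We build a workflow that always lasts at least $T$ and costs at most $4^{-g}T$. Dividing all times by $T$ then gives the new clock.

*Step 1: time scales.* Take $16\cdot2^g$ complete binary trees of height $g$. Their $16\cdot4^g$ leaves have height 0 and will be the new services.

We allocate the binary digits of an integer $t$, from most to least significant. For $a=0,\dots,g$ in turn, reserve $a+6$ spare digits, followed by a field of $a+5$ digits for each node of height $a$. Let $\log_2T$ be the total number of digits. The integers $0\le t<T$ are called *slots*. Nodes are ordered as their fields are.

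For a node $v$ of height $a$, let $u_v$ be the place value of the lowest digit of its field, and let $P_v=2^{a+5}u_v$. Let $P_a^*$ be the largest $P_v$ at height $a$, and put $b_a=2^{a+6}P_a^*$. Thus $b_0=T$. The $P_v$ are distinct powers of two, and those after $v$ are at most $u_v$. Hence

$$\sum_{v'\text{ after }v}P_{v'}\le2u_v,\qquad\sum_{v\text{ of height }a}P_v\le2P_a^*. \tag{15}$$

An *$a$-block* is an interval $[jb_a,(j+1)b_a)$ with $j$ an integer. The fields of all nodes of height less than $a$ are constant on each $a$-block.

*Step 2: assigning slots to services.* Node $v$ is *open* at slot $t$ if $t\bmod P_v<P_v/4$, that is, if the two leading digits of its field are zero. We run a tournament at each slot:

- The *candidate* of a leaf is the leaf itself.
- A node *passes* if it has a candidate and is open.
- An inner node takes the candidate of its first passing child. If neither child passes, it has no candidate.

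Slot $t$ is *served* by the candidate of the first passing root, if there is one. If leaf $i$ serves $t$, then every node on the path from $i$ to its root is open and has candidate $i$. For a node of height $a$, the candidate, or the absence of one, is constant on each $a$-block.

For a uniformly chosen slot, the nodes are open independently with probability $1/4$. The probability $p_a$ that a node of height $a$ passes therefore satisfies

$$p_0=\frac14,\qquad p_{a+1}=\frac{p_a}2\Big(1-\frac{p_a}2\Big).$$

It follows that $p_a\le2^{-a-2}$, and then that

$$p_g\ge2^{-g-2}\Big(1-\sum_{a\ge0}2^{-a-3}\Big)=3\cdot2^{-g-4}.$$

The fraction of unserved slots is $(1-p_g)^{16\cdot2^g}\le e^{-3}<1/20$.

*Step 3: the services.* Give each leaf $i$ an independent phase $\xi_i$, uniform on $[0,P_i)$. Define

$$O_i=\{s\in\mathbb R:\ (s-\xi_i)\bmod P_v<P_v/4+2u_v\text{ for all }v\text{ on the path from }i\text{ to its root}\},$$

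$$d_i(s)=\min\big\{1,\ \inf\{y\ge0:s+y\notin O_i\}\big\}.$$

The completion time is the minimum of $s+1$ and the first time from $s$ on that lies outside $O_i$. It is nondecreasing and right-continuous.

Each window length $P_v/4+2u_v$ is a multiple of all later periods. The density of $O_i$ is thus the product of the window fractions, and

$$\mu_i\le\prod_{a=0}^g\frac{1+2^{-a-2}}4\le e^{1/2}\,4^{-g-1}\le0.42\cdot4^{-g}. \tag{16}$$

*Step 4: the workflow.* For $t=0,\dots,T-1$, do the following.

1. For every $a$ such that $b_a$ divides $t$, run the old clock $2P_a^*$ times.
2. Call the service that serves $t$. If $t$ is unserved, run the old clock once.

This is a fixed word that does not depend on the phases. Instruction 1 runs the old clock $\sum_a2^{-a-5}T\le T/16$ times in total. By (16), the cost is at most

$$0.42\cdot4^{-g}T+\Big(\frac1{16}+\frac1{20}\Big)4^{-(g-1)}T=0.87\cdot4^{-g}T.$$

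*Step 5: the duration.* Fix arbitrary phases. Changing the starting time amounts to changing the phases, so we may start at time 0.

For each slot $t$, choose offsets $o_v(t)\in[0,P_v)$ in the order of the nodes. If $v$ has no candidate, put $o_v(t)=0$. If its candidate is $i$, choose $o_v(t)$ such that

$$o_v(t)+\sum_{v'\text{ before }v}o_{v'}(t)\equiv\xi_i\pmod{P_v}. \tag{17}$$

By induction along the order, $o_v$ is constant on $a$-blocks when $v$ has height $a$. Put $o(t)=\sum_vo_v(t)$ and $o(-1)=0$. By (15),

$$o(t)-o(t-1)\le\sum_{a:\ b_a\mid t}2P_a^*. \tag{18}$$

Suppose $i$ serves $t$. Let $v$ be on its path and let $0\le y<1$. By (17),

$$t+o(t)+y-\xi_i\equiv(t\bmod P_v)+y+\sum_{v'\text{ after }v}o_{v'}(t)\pmod{P_v}.$$

Since $v$ is open, $t\bmod P_v\le P_v/4-1$. By (15), the right side lies in $[0,P_v/4+2u_v)$. Hence $[t+o(t),\,t+o(t)+1)\subset O_i$, and

$$\varphi_i(t+o(t))=t+1+o(t). \tag{19}$$

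We claim that the workflow finishes slot $t$ no earlier than $t+1+o(t)$. By induction, it begins the slot no earlier than $t+o(t-1)$. By (18), instruction 1 ends no earlier than $t+o(t)$. If $t$ is served, the claim follows from (19) and FIFO. Otherwise it follows from the definition of a clock. Taking $t=T-1$ gives $D\ge T$.

*Step 6: the size.* Since $\sum_{a\ge0}(a+5)2^{-a}=12$,

$$\log_22T\le1+\sum_{a=0}^g(a+6)+192\cdot4^g\le196\cdot4^g.$$

The new clock makes at most $2T$ times as many calls as the old one. Summing over the levels gives $\log_2K\le196\sum_{j=1}^g4^j\le262\cdot4^g$. The number of services is $1+16\sum_{j=1}^g4^j\le22\cdot4^g$. ∎

## 7. Evaluation of the Additive Rule

### 7.1. The Worst Case

**Corollary 1.** *The relations (2) hold, with the suprema taken over at most $n$ independent stationary FIFO services and fixed sequences of at most $K$ calls.*

The upper bounds are Theorem 5. If $L<263$, a single constant service has ratio $1\ge L/263$. Otherwise, take the largest $g$ with $263\cdot4^g\le L$. The clock of Theorem 6 fits within $n$ services and $K$ calls, and it has $D\ge LS/1052$ on every execution.

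For the remaining term, take one call to a service whose response time is constant in time, equal to 1 with probability $p>1-\tau$ and to 0 otherwise. Then $q_\tau(D)/S=1/p$, which tends to $1/(1-\tau)$ as $p\downarrow1-\tau$.

**Corollary 2.** *For every $0<\tau<1$, there is a workflow over independent stationary FIFO services whose soft-rule $\tau$-quantile is exceeded on every execution. The same holds if the independent draws are replaced by any coupling of the monitored distributions.*

Indeed, the sum under any coupling has mean $S$, so its $\tau$-quantile is at most $S/(1-\tau)$ by Markov's inequality. Apply Theorem 6 with $4^g>1/(1-\tau)$.

### 7.2. Nested Loops

The clocks of Theorem 6 have the optimal order, but they are very large. The example of Section 3.2 gives better ratios for a small number of services.

**Theorem 7.** *Let $\beta_1=1/2$ and $\beta_{n+1}=\beta_n-\beta_n^2/2$. For every $\eta>0$, there are $n$ nested loops over $n$ independent stationary FIFO services with $D\ge(1/\beta_n-\eta)S$ on every execution. Moreover, $1/\beta_n\ge(n+3)/2$.*

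**Proof 7.** A service that completes at the next point of a uniformly shifted unit lattice has mean $1/2$, and $k$ calls to it last at least $k-1$. After rescaling, this gives clocks with cost arbitrarily close to $\beta_1$.

Given a clock of cost $\beta<1$, rescale it to last at least $1-\beta$. Add an independent service that is closed for time $\beta$ in each unit period and is otherwise immediate. Its mean is $\beta^2/2$. One round calls the new service and then runs the rescaled clock. It costs $\beta^2/2+\beta(1-\beta)=\beta-\beta^2/2$.

A round that starts at the beginning of a closure lasts at least 1. Every starting time is less than one unit after the beginning of a closure, so by FIFO $k$ rounds last at least $k-1$. Rescale and take $k$ large. Finally, $1/\beta_{n+1}-1/\beta_n=1/(2-\beta_n)\ge1/2$. ∎

The numbers $1-\beta_n$ are those of Moser's stopping problem [13]. Table 1 compares the resulting ratios with Theorem 3.

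| Number of services $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Independent, each called once | 1 | 1 | 1 | 1 | 1 |
| Independent, nested loops (limit in Theorem 7) | 2 | 2.67 | 3.28 | 3.87 | 4.45 |
| Arbitrary dependence (supremum, Theorem 3) | 2 | 4 | 6 | 8 | 10 |

Table 1: Values of $ED/S$ when the number of calls is not restricted.

For arbitrarily long workflows, independence thus improves the worst case by a factor of less than 4. It changes the order of the worst case only when the number of calls is subexponential in the number of services.

## 8. Conclusion & Future Work

We determined the order by which the additive rule can underestimate the response time of a fixed sequence of calls to stationary FIFO services. With independent services, the worst factor for the mean is $\Theta(\min\{n,\log 2K\})$. With dependent services it is $\Theta(n)$ for $K\ge n$. Independence alone therefore does not justify the soft composition rules once services are reused, which gives a further reason to simulate invocation times as in [8].

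We did not optimize the constants in Theorems 5 and 6, and they are too far apart to set an SLA directly. It is open whether $1/\beta_n$ is the exact worst case for $n$ independent services. Theorems 3 and 7 confirm this for $n=1$. It would also be useful to know the worst case in terms of loop nesting depth, and for services whose calls require random amounts of work on a shared calendar.

## References

[1] N. Alon, R. Yuster, The 123 theorem and its extensions, J. Combin. Theory Ser. A 72 (1995) 322-331.

[2] J. Blanchet, H. Lam, Y. Liu, R. Wang, Convolution bounds on quantile aggregation, arXiv:2007.09320.

[3] A. Burchard, J. Liebeherr, F. Ciucu, On superlinear scaling of network delays, IEEE/ACM Trans. on Networking 19 (4) (2011).

[4] D. Calegari, A. Walker, Ziggurats and rotation numbers, J. Modern Dynamics 5 (4) (2011) 711-746.

[5] J. Cardoso, Quality of Service and Semantic Composition of Workflows, PhD thesis, Univ. of Georgia, 2002.

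[6] M. Fidler, An end-to-end probabilistic network calculus with moment generating functions, arXiv:cs/0507004.

[7] S. Ganguly, V. Ginsburg, K. Nam, Last passage percolation in hierarchical environments, arXiv:2411.08018.

[8] D. Geebelen, K. Geebelen, E. Truyen, S. Michiels, J. Vandewalle, J.A.K. Suykens, W. Joosen, QoS prediction for web service compositions using kernel-based quantile estimation with online adaptation of the constant offset, Information Sciences 268 (2014).

[9] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Math. 52 (1974) 159-186.

[10] S.-Y. Hwang, H. Wang, J. Tang, J. Srivastava, A probabilistic approach to modeling and estimating the QoS of web-services-based workflows, Information Sciences 177 (2007) 5484-5503.

[11] F.T. Leighton, B.M. Maggs, S.B. Rao, Packet routing and job-shop scheduling in O(congestion + dilation) steps, Combinatorica 14 (1994) 167-186.

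[12] I. Meilijson, Convex bounds for last passage percolation with dependent identically distributed weights, arXiv:2603.22541.

[13] L. Moser, On a problem of Cayley, Scripta Math. 22 (1956) 289-292.

[14] S. Rosario, A. Benveniste, S. Haar, C. Jard, Probabilistic QoS and soft contracts for transaction-based web services orchestrations, IEEE Trans. on Services Computing 1 (4) (2008) 187-200.

[15] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press, 1970, Chapter I.

[16] H. Zheng, J. Yang, W. Zhao, Probabilistic QoS aggregations for service composition, ACM Trans. on the Web 10 (2) (2016), Article 12.
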